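# GLOBAL BOUNDS FOR PARALLEL STRONGLY CONVEX MINIMIZATION WHEN EVERY NEWTON EQUATION HAS A GOOD JACOBI SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel minimization of a $C^2$ function on $\mathbb R^n$ whose Hessian has eigenvalues in $[1,\Lambda]$. We assume that the block Jacobi splitting of the Hessian has convergence factor at most $\rho<1$ at every point. Each Newton equation is then easy, and we ask how hard the nonlinear problem is. For a fixed number of blocks, each minimized exactly, the worst case in high dimension is $\Lambda^{\Theta(\rho)}$ parallel rounds. Nonlinear block Jacobi with a line search halves the error in $\Lambda^{\rho+o(1)}$ sweeps. With any number $p$ of blocks, it does so in $O((p\Lambda)^{10\sqrt\rho})$ sweeps. Conversely, for large $\Lambda$ and $n\ge\Lambda^4$, every randomized black-box algorithm needs $\Omega(\Lambda^{\sigma})$ rounds, even if in each round it solves $2^{\sqrt n}$ subproblems on up to half of the variables. Here $\sigma\ge\rho/8$, and $\sigma\to1/2$ as $\rho\to1$. Constant factors depend on $\rho$.

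**Key words.** multisplittings, nonlinear block Jacobi method, inexact Newton method, global convergence, parallel complexity, unconstrained optimization.

## 1. Introduction

Much of the work on parallel Newton methods goes into finding good splittings of the Hessian. This paper concerns what such a splitting tells us about the nonlinear problem.

**Problem: Unconstrained Optimization:**
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is twice continuously differentiable, with gradient $g$ and Hessian $H$, and
$$I\preceq H(x)\preceq\Lambda I\qquad\text{for all }x. \tag{1}$$
We denote the minimizer by $x^*$ and the error by $\Delta(x)=f(x)-f(x^*)$.

Divide the variables into $p\ge2$ blocks, and split $H(x)=M(x)-N(x)$, where $M(x)$ is the block diagonal part. This is the simplest of the multisplittings of O'Leary and White [16]. We assume that $M(x)^{-1}N(x)$ always has spectral radius at most $\rho\in(0,1)$. Equivalently,
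$$(1-\rho)M(x)\preceq H(x)\preceq(1+\rho)M(x)\qquad\text{for all }x. \tag{2}$$
Beyond (1), nothing is assumed about how $M(x)$ varies with $x$.

Huang and O'Leary [10] solve each Newton equation by a Krylov multisplitting iteration, with one task per block and one accumulation task, and then perform a parallel line search. They study local and global convergence, and they leave the design of effective multisplittings for future research. Under (2) the splitting is as effective as one could ask, since the inner iteration converges at a rate independent of $n$ and $\Lambda$. What remains is the number of outer iterations.

Near $x^*$, the nonlinear Jacobi iteration inherits the factor $\rho$; see Ortega and Rheinboldt [17]. Far from $x^*$, the standard estimates for block descent and subspace correction [2, 18, 19] give a number of sweeps at least proportional to $\Lambda$. Nesterov's method [15] ignores the splitting and needs $O(\sqrt\Lambda)$ steps. Better bounds are available if the Hessian is close to one fixed matrix, is stable from point to point [11], or is comparable to the Hessian of a known reference function [12]. None of these is supplied by (2). We know of no earlier global bound that uses (2) to lower the power of $\Lambda$. Nor do the known parallel lower bounds [1, 3, 7, 14] show that a power is needed, since they do not impose (2).

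We prove that (2) lowers the power when $\rho$ is small, and that it never removes it. For fixed $p$, with exact block minimization and $n\ge\Lambda^4$, the best exponent of $\Lambda$ in the number of rounds lies between
$$\sigma(\rho)=\frac12\cdot\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}\ \ge\ \frac\rho8\qquad\text{and}\qquad\min\{\rho,\tfrac12\}. \tag{3}$$
The lower bound is for algorithms that learn about $f$ through queries, as defined in §5. The exact exponent is not determined.

In §2 we state the algorithm and a differentiation formula. Global convergence is established for a fixed number of tasks in §3, and for many tasks in §4. The lower bound is proved in §5. Section 6 gives two examples, one on sharpness and one on sparsity.

## 2. The Nonlinear Multisplitting Algorithm

We use the classical nonlinear block Jacobi method; compare Frommer [8] and Tai and Xu [19]. One sweep, starting from $x$, is as follows.

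> **Algorithm for multisplitting $Task_l$, $l=1,\dots,p$:**
> Find the vector $d_l$, supported on block $l$, that minimizes $f(x+d_l)$.
> Send $d_l$ to $Task_0$.
>
> **Algorithm for accumulation $Task_0$:**
> Form $d=d_1+\dots+d_p$.
> Find $\tau\in[0,1]$ that minimizes $f(x+\tau d)$, and set $x^+=x+\tau d$.

Let $\gamma_l=f(x)-f(x+d_l)$ be the gain of $Task_l$, and let $\gamma=\sum_l\gamma_l$. If $g_l$ is the $l$th block of $g(x)$, then (1) gives
$$\|d_l\|^2\le2\gamma_l,\qquad\|g_l\|^2\le2\Lambda\gamma_l,\qquad\|x-x^*\|^2\le2\Delta(x). \tag{4}$$

Given vectors $h_l$ supported on the blocks, define
$$F(s)=f\Big(x+\sum_l s_lh_l\Big)-f(x),\qquad s\in\mathbb R^p. \tag{5}$$
Then $F$ is convex, $F(0)=0$, and (2) implies that for all $w\in\mathbb R^p$,
$$(1-\rho)\sum_l w_l^2F_{ll}\le w^T(\nabla^2F)w\le(1+\rho)\sum_l w_l^2F_{ll}. \tag{6}$$

Our analysis gives each block an independent random step length. Averages of this kind are familiar from parallel coordinate descent [18] and submodular maximization [5], and convexity along a path of distributions is the idea behind [13]. Here the step lengths have truncated power laws, chosen so that the boundary terms in an integration by parts cancel.

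Let $\xi_1,\dots,\xi_p\ge1$ be independent and identically distributed, with a continuous density on $(1,\infty)$ and possibly an atom at $1$. The step length $\theta_l$ is a bounded continuous function of $\xi_l$ and a parameter $\lambda>0$. It equals $\lambda\xi_l$ when $\xi_l$ is below a smooth threshold $\xi_*(\lambda)>1$. Above the threshold it equals a cap that is smooth in $\lambda$.

A dot denotes $\lambda\,\partial/\partial\lambda$. Put $y_*=\lambda\xi_*$ and $q=\Pr(\xi_1>\xi_*)$, and let $J$ be the amount by which $\dot\theta_1$ drops at the threshold. Define
$$\Psi(\lambda)=\mathbb E F(\theta),\qquad G(y)=\sum_l\mathbb E\,F_l(\theta_1,\dots,\theta_{l-1},y,\theta_{l+1},\dots,\theta_p).$$
By dominated convergence, $G$ is continuously differentiable in $(y,\lambda)$, and $G'(y)\ge0$. Leibniz's rule gives
$$\dot\Psi=\mathbb E[\dot\theta_1G(\theta_1)],\qquad\ddot\Psi=Q+\mathbb E[\ddot\theta_1G(\theta_1)]-\dot q\,J\,G(y_*), \tag{7}$$
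where $Q=\mathbb E[\dot\theta^T\nabla^2F(\theta)\dot\theta]$. The last term in (7) comes from the motion of the threshold. By (6),
$$(1-\rho)\,\mathbb E[\dot\theta_1^2G'(\theta_1)]\le Q\le(1+\rho)\,\mathbb E[\dot\theta_1^2G'(\theta_1)]. \tag{8}$$

## 3. Global Convergence for a Fixed Number of Tasks

Convexity gives $F(t\mathbf 1)\le tF(\mathbf 1)$ for $0\le t\le1$, where $\mathbf 1=(1,\dots,1)$. We first show that under (2) the common step length $t$ can be replaced by independent step lengths of very different sizes. This section uses only the left inequality in (2).

**LEMMA 3.1. Random Step Lengths.** *Let $F\in C^2(\mathbb R^p)$ be convex, satisfy the left inequality in (6), and vanish at $0$. Let $0<b<1$. Give each $\xi_l$ an atom of mass $b$ at $1$ and the density $b(1-b)\xi^{-1-b}$ on $(1,\infty)$. For $0<\lambda\le1$ put $\theta_l=\min\{\lambda\xi_l,\lambda^\rho\}$. Then*
$$\mathbb EF(\theta)\le\lambda^\beta F(\mathbf 1),\qquad\beta=b+\rho(1-b).$$

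*Proof.* Let $\lambda<1$. In the notation of §2,
$$y_*=\lambda^\rho,\qquad q=(1-b)\lambda^{(1-\rho)b},\qquad J=(1-\rho)y_*.$$
The variable $\theta_1$ has an atom $b$ at $\lambda$, an atom $q$ at $y_*$, and the density $\pi(y)=b(1-b)\lambda^by^{-1-b}$ between them. Put
$$X=b\lambda G(\lambda)+\int_\lambda^{y_*}yG(y)\pi(y)\,dy,\qquad Y=qy_*G(y_*).$$
Since $\dot q=(1-\rho)bq$, equation (7) becomes
$$\dot\Psi=X+\rho Y,\qquad\ddot\Psi=Q+X+\rho^2Y-(1-\rho)^2bY.$$
In (8) we discard the contributions of the atoms, which are nonnegative. We then integrate by parts, using $(y^2\pi)'=(1-b)y\pi$:
$$Q\ge(1-\rho)\int_\lambda^{y_*}y^2\pi(y)G'(y)\,dy=(1-\rho)\big[bY-(1-b)X\big].$$
Therefore
$$\ddot\Psi\ge\big[1-(1-\rho)(1-b)\big]X+\big[\rho^2+\rho(1-\rho)b\big]Y=\beta\dot\Psi.$$
Thus $\lambda^{-\beta}\dot\Psi$ is nondecreasing, which says that $\Psi$ is a convex function of $t=\lambda^\beta$. It tends to $0$ as $t\to0$ and to $F(\mathbf 1)$ as $t\to1$. The result follows. □

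The next theorem compares the error with the gains that the tasks can make separately. From (1) alone one obtains $\Delta\le\Lambda\gamma$.

**THEOREM 3.2. Error Bound from Block Gains.** *Assume (1) and the left inequality in (2). Choose $0<c\le1$ and $\rho/(\rho+c)<b<1$, and put $\nu=b(1+c)$ and $\alpha=\nu/(2-\nu)$. There is a constant $C$, depending only on $\rho$, $b$ and $c$, such that at every point*
$$\Delta\le C\,p^{\,c(1+\alpha)}\Lambda^\alpha\,\gamma. \tag{9}$$

*Proof.* For the step lengths of Lemma 3.1,
$$\mu:=\mathbb E\theta_1^b=\lambda^b\big(1+b(1-b)\log\xi_*\big)\le\lambda^b\big(1+\log(1/\lambda)\big).$$
The condition on $b$ says that $\nu>\beta$. We can therefore fix $\lambda$, depending only on $\rho,b,c$, so that
$$\mu^{1+c}\le t/2,\qquad t=\lambda^\beta.$$

Let $h_l$ be the blocks of $x^*-x$, and define $F$ by (5), so that $F(\mathbf 1)=-\Delta$. Let $\eta\in(0,1)$, to be chosen later. For $s\in[0,1]^p$ put
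$$w_l=\gamma_l+\Lambda\eta^2\|h_l\|^2,\qquad u_l=(s_l/\eta)^b,$$
$$A(s)=\sum_lw_lu_l,\qquad B(s)=\sum_lw_lu_l\Big(\sum_{k\ne l}u_k\Big)^c.$$
By (4),
$$\eta\|g_l\|\|h_l\|+\tfrac12\Lambda\eta^2\|h_l\|^2\le w_l. \tag{10}$$

Suppose first that at most one component of $s$ exceeds $\eta$. Write $s=s'+s''$, where $s'$ contains that component, if there is one. Convexity gives
$$-F(s)\le-2F(s'/2)+F(-s'').$$
If the large component has index $l$, then $-F(s'/2)\le\gamma_l\le w_lu_l$. By (1) and (10),
$$F(-s'')\le\sum_kw_ks''_k/\eta\le A(s'').$$
Hence in this case
$$-F(s)\le2A(s). \tag{11}$$
In the remaining case two of the $u_l$ exceed $1$, and so $A(s)\le B(s)$.

Let $K\ge0$ be the least constant such that $-F\le2A+KB$ on $[0,1]^p$. It is finite, because convexity and (10) give $-F\le\eta^{b-1}A$ on the whole cube.

Apply Lemma 3.1 to $\theta\mapsto F(\theta\circ s)$, where $\circ$ is the componentwise product. Independence and the concavity of $z^c$ give $\mathbb EB(\theta\circ s)\le\mu^{1+c}B(s)$. Thus
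$$-tF(s)\le-\mathbb EF(\theta\circ s)\le2\mu A(s)+K\mu^{1+c}B(s)\le2A(s)+\tfrac t2KB(s).$$
In the second case above, it follows that $-F(s)\le(2/t+K/2)B(s)$. Together with (11), this shows that $K\le2/t+K/2$, so $K\le4/t$.

Now take $s=\mathbf 1$ and put $C_1=2+4/t$. By (4),
$$\Delta\le C_1p^c\eta^{-\nu}\sum_lw_l\le C_1p^c\eta^{-\nu}\big(\gamma+2\Lambda\eta^2\Delta\big).$$
Choose $\eta$ so that $4C_1p^c\Lambda\eta^{2-\nu}=1$. Then
$$\Delta\le2C_1p^c(4C_1p^c\Lambda)^\alpha\gamma,$$
as desired. □

**THEOREM 3.3. Global Convergence.** *Assume (1) and the left inequality in (2). For every $r\in(\rho,1)$ there is a constant $C=C(\rho,r)$ such that at every point*
$$\Delta\le Cp^{1+r}\Lambda^r\gamma, \tag{12}$$
*and every sweep of the algorithm satisfies*
$$\Delta(x^+)\le\Big(1-\frac1{Cp^{2+r}\Lambda^r}\Big)\Delta(x).$$

*Proof.* Take $c=1$ and $b=r/(1+r)$ in Theorem 3.2. Then $\alpha=r$, which gives (12). The point $x+d/p$ is the average of the points $x+d_l$, so $f(x^+)\le f(x)-\gamma/p$. □

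The bound does not depend on $n$, on the starting point, or on a Lipschitz constant for $H$. For fixed $p$ and $\rho<1/2$, it grows more slowly in $\Lambda$ than the bound for the accelerated gradient method.

## 4. Global Convergence for Many Tasks

The step length $1/p$ wastes most of the gain when $p$ is large. The right inequality in (2) allows the line search to do much better.

**LEMMA 4.1. Gain of the Line Search.** *Assume (1) and (2), and let $L=8p\Lambda$. Then*
$$f(x^+)\le f(x)-\tfrac18L^{-7\sqrt\rho}\,\gamma.$$

*Proof.* Put $b=\sqrt\rho$. If $b>1/7$, the step length $1/p$ suffices. So let $b\le1/7$, and note that $L\ge16$.

Define $F$ by (5) with $h_l=d_l$. Let $e_l$ be the $l$th unit vector, and put $G_0(y)=\sum_lF_l(ye_l)$. Since $d_l$ is the block minimizer,
$$F_l(e_l)=0,\qquad G_0\le0\ \text{ on }[0,1],\qquad\int_0^1G_0=-\gamma.$$
By (1) and (4),
$$|F_l(s)-F_l(s')|\le\Lambda\|d_l\|\sum_k|s_k-s_k'|\,\|d_k\|,\qquad\Lambda\Big(\sum_l\|d_l\|\Big)^2\le\frac{L\gamma}4.$$
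Hence, for step lengths in $[0,1]$ and arguments $y\in[0,1]$,
$$|G|,\ |G_0|\le\frac{L\gamma}4,\qquad|G-G_0|,\ |\Psi|\le\frac{L\gamma}4\,\mathbb E\theta_1. \tag{13}$$

Give $\xi_l$ the density $b\xi^{-1-b}$ on $(1,\infty)$. Let $\lambda_0=L^{-3/b}$ and $\lambda_1=L^{-4}$. For $\lambda_0\le\lambda\le\lambda_1$ put
$$\theta_l=\min\big\{\lambda\xi_l,\ (\lambda_0\xi_l)^{\rho/(1+\rho)},\ 1\big\}.$$
The cap does not depend on $\lambda$. We have
$$\xi_*=\lambda_0^\rho\lambda^{-1-\rho}>1,\qquad J=y_*=(\lambda_0/\lambda)^\rho\le1,\qquad q=\xi_*^{-b},\qquad\dot q=(1+\rho)bq.$$
On $(\lambda,y_*)$ the variable $\theta_1$ has the density $\pi(y)=b\lambda^by^{-1-b}$. By (7),
$$\dot\Psi=\int_\lambda^{y_*}yG\pi\,dy,\qquad\ddot\Psi=Q+\dot\Psi-(1+\rho)bqy_*G(y_*).$$
By (8) and integration by parts,
$$Q\le(1+\rho)\big[bqy_*G(y_*)-b\lambda G(\lambda)-(1-b)\dot\Psi\big].$$
The terms at $y_*$ cancel. With $\beta=b-\rho(1-b)\in(0,b)$, we obtain from (13)
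$$\ddot\Psi\le\beta\dot\Psi+\tfrac12bL\gamma\lambda. \tag{14}$$

At $\lambda=\lambda_0$ we have $y_*=1$ and $\mathbb E\theta_1\le\lambda_0^b/(1-b)\le2L^{-3}$. Then (13) gives $\Psi(\lambda_0)\le\gamma L^{-2}/2$ and
$$\dot\Psi(\lambda_0)=b\lambda_0^b\int_{\lambda_0}^1y^{-b}G\,dy\le b\lambda_0^b\gamma\Big(-1+\frac{L\lambda_0}4+L^{-2}\Big)\le-\frac b2\lambda_0^b\gamma.$$
Also $\lambda_0^{b-\beta}\ge\lambda_0^\rho=L^{-3b}$. Integrating (14), we find that for $\lambda_0\le\lambda\le\lambda_1$,
$$\lambda^{-\beta}\dot\Psi(\lambda)\le-\frac b2\gamma L^{-3b}+bL\gamma\lambda^{1/2}\le-\frac b4\gamma L^{-3b}.$$
Since $\lambda^\beta\ge\lambda^b$, a second integration gives
$$\Psi(\lambda_1)\le\frac\gamma2L^{-2}-\frac\gamma4L^{-3b}\big(L^{-4b}-L^{-3}\big)\le-\frac\gamma8L^{-7b}.$$
Finally, let $\tau=\mathbb E\theta_1\in[0,1]$, computed at $\lambda_1$. Jensen's inequality gives $F(\tau\mathbf 1)\le\Psi(\lambda_1)$. □

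**THEOREM 4.2. Global Convergence with Many Tasks.** *Assume (1) and (2). There is a constant $C=C(\rho)$ such that every sweep satisfies*
$$\Delta(x^+)\le\Big(1-\frac1{C(p\Lambda)^{10\sqrt\rho}}\Big)\Delta(x).$$

*Proof.* In Theorem 3.2 take $\sqrt\rho<c\le\min\{1,\frac32\sqrt\rho\}$ and $b=c/(1+c)$. Then $\nu=c$ and $\alpha\le c$, so $\Delta\le C(p\Lambda)^{3\sqrt\rho}\gamma$. Combine this with Lemma 4.1. □

For $p=n$, the algorithm uses only one-dimensional minimizations.

## 5. A Lower Bound for Parallel Algorithms

### 5.1. The Model

A *query* is an affine set
$$x+\operatorname{span}\{e_i:i\in S\}+W,$$
where $|S|\le n/2$ and $W$ is a subspace of dimension at most $\sqrt n$. The answer is the germ of $f$ at every point of this set. In particular, the algorithm learns the exact minimizer over the set, and the gradient and Hessian at each of its points.

A *round* consists of at most $2^{\sqrt n}$ queries, chosen from the answers of earlier rounds. Randomization is allowed, and computation between rounds is free.

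A step of Newton's method with an exact line search takes two rounds. So does a sweep of §2, if no block has more than $n/2$ variables and $p\le2^{\sqrt n}$. Within the stated sizes, the model also covers overlapping and adaptively chosen multisplittings, nonlinear preconditioning [4], and exact coarse-space corrections.

**THEOREM 5.1. Lower Bound.** *For every $\rho\in(0,1)$ there are constants $c_0,\Lambda_0>0$ with the following property. If $\Lambda\ge\Lambda_0$ and $n\ge\Lambda^4$, there is a finite family of $C^2$ functions on $\mathbb R^n$ such that:*

1. *Each function satisfies (1), and satisfies (2) for every partition into blocks. Its Hessian is everywhere a diagonal matrix minus a matrix of rank at most one.*
2. *For every randomized algorithm using at most $c_0\Lambda^{\sigma(\rho)}$ rounds, there is a function in the family on which the output $\hat x$ satisfies $\Delta(\hat x)\ge\Delta(0)/32$ with probability at least $0.9$.*

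Groups of variables will be revealed one at a time, as in Nemirovski's construction [14]. An extra term makes distant queries uninformative, in the manner of the wall function of Bubeck et al. [3]. The new difficulty is to arrange both while keeping (2).

### 5.2. The Construction

Call a $C^2$ function $u(z,v)$ *admissible* if
$$u_{zz}\ge0,\qquad u_{vv}\ge0,\qquad u_{zv}^2\le\rho\,u_{zz}u_{vv}.$$
Admissible functions are convex, and sums of admissible functions are admissible. We need two of them.

Let $a=(1-\rho)^{-1/2}>1$, so that $\sigma(\rho)=(a-1)/(2(a+1))$. For a constant $C_2\ge1$ define
$$\phi(\zeta,v)=(\zeta^{-1}-1)_+^3+C_2\frac{v_+^{\,a+1}}{\zeta^{\,a-1}},\qquad\psi(z,v)=\min_{\zeta>0}\Big[\tfrac12(z+1-\zeta)^2+\phi(\zeta,v)\Big].$$
The function $\phi$ is $C^2$ for $\zeta>0$. It is admissible there because $(a+1)(a-1)/a^2=\rho$. The minimizer $\zeta$ is unique and interior, so $\psi$ is $C^2$, with
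$$\psi_{zz}=\frac{\phi_{\zeta\zeta}}{1+\phi_{\zeta\zeta}},\qquad\psi_{zv}=\frac{\phi_{\zeta v}}{1+\phi_{\zeta\zeta}},\qquad\psi_{vv}=\phi_{vv}-\frac{\phi_{\zeta v}^2}{1+\phi_{\zeta\zeta}}\ge\frac{\phi_{vv}}{1+\phi_{\zeta\zeta}}.$$
Thus $\psi$ is admissible and $\psi_{zz}\le1$. Moreover $\psi\ge0$, $\psi_v\ge0$, and $\psi(z,v)=\psi(z,0)$ for $v\le0$. Taking $\zeta=z+1$ gives
$$\psi(z,v)\le C_2v_+^{\,a+1}(z+1)^{1-a}\qquad(z\ge0). \tag{15}$$

We fix $C_2=C_2(\rho)$ so large that
$$\psi_v(z,\tfrac12)>16\qquad\text{for all }z\le5. \tag{16}$$
To see that this is possible, let $z\le5$ and $v=\frac12$. If the minimizer satisfies $\zeta\ge12$, then
$$\zeta/2\le\zeta-z-1=C_2(a-1)2^{-a-1}\zeta^{-a},$$
and so $\zeta^{a+1}\le C_2$. For $C_2\ge12^{a+1}$ we therefore always have $\zeta\le C_2^{1/(a+1)}$. This gives $\psi_v=\phi_v\ge2^{-a}C_2^{2/(a+1)}$, which exceeds $16$ for large $C_2$.

Next set
$$R=\sqrt{\Lambda/24},\qquad T=\Big\lfloor\Big(\frac{R^{a-1}}{16C_2}\Big)^{1/(a+1)}\Big\rfloor,\qquad U=\frac{32T}\rho,\qquad m=\lceil n^{0.6}\rceil.$$
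For large $\Lambda$ we have $4\le T\le R$, and $T$ is at least a constant times $\Lambda^{\sigma(\rho)}$. Since $n^{0.4}\ge\Lambda^{1.6}$ and $TR^2\le\Lambda^{1.5}$, we may also assume
$$n\ge1024\,mTR^2/\rho^2. \tag{17}$$

Let $k$ be the function with $k(0)=k'(0)=0$ and $k''(y)=\min\{y_+,1\}$. The wall is
$$\chi(z,v)=U\Big[k(z+v/U)+\frac{z^2+(v/U)^2}\rho\Big].$$
It is admissible because $0\le k''\le1$. It satisfies
$$\frac{v^2}{\rho U}\le\chi\le\frac2\rho\Big(Uz^2+\frac{v^2}U\Big),\qquad\chi_{zz}\le\frac{3U}\rho. \tag{18}$$
For $v\ge0$ we have $\chi_v\ge0$, and $\chi_v>4$ if also $z>5$.

Let $I_1,\dots,I_T$ be disjoint sets of $m$ indices each. For $1\le t\le T$ define
$$\hat f_t(x,v)=-mv+\sum_{i=1}^n\Big[\frac{3x_i^2}{2\Lambda}+\frac mn\chi(x_i,v)+\psi(x_i,v_i)\Big],\qquad f_t(x)=\min_{v\in\mathbb R}\hat f_t(x,v).$$
Here $v_i=v-j+1$ if $i\in I_j$ with $j\le t$, and $v_i=0$ otherwise. Our family consists of the functions $(\Lambda/3)f_T$, over all choices of the sets $I_j$.

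The term $-mv$ pushes the hidden variable $v$ forward. Group $I_j$ has no effect on it until $v$ passes $j-1$. The group then stops $v$, unless most of its variables have been made large.

### 5.3. Proof of Theorem 5.1

*The Hessian.* Write $\hat f=\hat f_T$. Since $\hat f_{vv}\ge2m/(\rho U)$, the function $f_T$ is $C^2$. Its Hessian is
$$H=D-ww^T,\qquad D=\operatorname{diag}(\hat f_{x_ix_i}),\qquad w_i=\hat f_{x_iv}\big/\hat f_{vv}^{\,1/2}.$$
By (17) and (18), $H\preceq D\preceq3I$. The function $f_T-3\|x\|^2/(2\Lambda)$ is a partial minimum of a convex function, so $H\succeq(3/\Lambda)I$. This gives (1) after scaling.

Each bracket in $\hat f$ is admissible, so $w^TD^{-1}w\le\rho$ and $H\succeq(1-\rho)D$. For any partition we have $M\preceq D$. Hence all eigenvalues of $M^{-1}N$ are at most $\rho$.

After a diagonal change of signs we may assume $w\ge0$. Then $N\ge0$ entrywise. Also $M^{-1}\ge0$, since $M$ is positive definite with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, the spectral radius of $M^{-1}N$ is one of its eigenvalues. This proves (2), and with it part 1.

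*The minimum value.* Take $v=T$, with $x_i=R$ on the groups and $x_i=0$ elsewhere. The quadratic terms of $\hat f$ sum to $mT/16$. By (15), the terms $\psi$ sum to at most $mT/16$. By (17) and (18), the wall terms sum to at most $mT/8$. In the other direction, (18) gives $\hat f\ge-mv+mv^2/(\rho U)$ everywhere. Thus
$$-8mT\le\min f_T\le-\tfrac34mT,\qquad f_T(0)\le\hat f(0,0)=0. \tag{19}$$

*Blocked points.* Call $x$ *$t$-blocked* if one of the following holds:

- at least $n/4$ components of $x$ exceed $5$;
- at least $m/16$ components with indices in $I_t$ are at most $5$.

At such a point $\hat f_v(x,t-\frac12)>0$. Indeed, every term other than $-mv$ has a nonnegative derivative in $v$. The wall contributes more than $m$ in the first case, and (16) shows that $I_t$ does so in the second.

This inequality persists near $x$, and $\hat f_T=\hat f_t$ for $v\le t$. By convexity in $v$, both functions attain their minimum over $v$ below $t-\frac12$. Therefore
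$$f_T=f_t\ \text{ near }x,\qquad f_T(x)\ge-mt. \tag{20}$$

*The rounds.* Fix the random choices of the algorithm, and choose the sets $I_j$ uniformly at random. Suppose that the algorithm uses at most $T/2-1$ rounds. Regard its output as a query in one further round.

Consider the auxiliary run in which round $t$ is answered using $f_t$ in place of $f_T$. The queries of round $t$ then depend only on $I_1,\dots,I_{t-1}$. Given these sets, $I_t$ is a uniformly random set of $m$ unused indices.

Fix a query of round $t$. For a point $y$ in it, let
$$E(y)=\{i\notin S:y_i\le5\}.$$
This set is determined by the position of a point of $x+W$ relative to $n$ hyperplanes. These divide $x+W$ into at most $(2n+1)^{\sqrt n}$ faces, so there are at most that many sets $E(y)$.

If $|E(y)|<n/4$, then $y$ is $t$-blocked, because $|S|\le n/2$. Otherwise $E(y)$ contains at least $n/8$ unused indices, since $mT\le n/8$ by (17). Hoeffding's inequality for sampling without replacement [9] bounds by $e^{-2m\epsilon^2}$ the probability that a sample proportion falls $\epsilon$ below its mean. With $\epsilon=1/16$ it gives
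$$\Pr\big(|E(y)\cap I_t|<m/16\big)\le e^{-m/128}.$$
So, for every $t$, all points queried in round $t$ are $t$-blocked, except with probability at most
$$T\,2^{\sqrt n}(2n+1)^{\sqrt n}e^{-m/128}.$$
This is less than $0.1$ when $\Lambda_0$ is large.

Outside this exceptional event, (20) shows by induction on the rounds that the true run coincides with the auxiliary run. It also shows that $f_T(\hat x)\ge-mT/2$. By (19), the final error is at least $mT/4$, while the error at $0$ is at most $8mT$. Averaging over the random choices of the algorithm yields a single function for which part 2 holds. □

### 5.4. Consequences

Theorems 3.3 and 5.1, together with the $O(\sqrt\Lambda)$ bound of [15], prove (3) for a fixed number of blocks, each with at most $n/2$ variables. As $\rho\to1$ the two exponents in (3) meet. Thus for every $\epsilon>0$ there is a fixed $\rho<1$ for which $\Omega(\Lambda^{1/2-\epsilon})$ rounds are necessary.

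For the point Jacobi splitting we obtain a criterion. Let $\Lambda=n^{1/4}$, and let the factor be $\rho_n$. In the model of §5.1, the error can be reduced by a factor of $64$ in $n^{o(1)}$ rounds, for all functions satisfying (1) and (2), if and only if $\rho_n\to0$. Sufficiency follows from Theorem 4.2 with an arbitrarily small fixed $\rho$. Necessity follows from Theorem 5.1, applied along a subsequence on which $\rho_n$ stays above a positive constant.

## 6. Examples

**Example 1.** The exponent in (12) cannot be taken below $\rho$, even for $n=p=2$.

Let $0<r<\rho$ and $\beta=2r/(1+r)$. Choose $\epsilon>0$ with $(\beta+\epsilon)/(2-\beta+\epsilon)\le\rho$. On the positive quadrant put
$$\Phi(y)=(y_1^{-\epsilon}+y_2^{-\epsilon})^{-\beta/\epsilon},\qquad\pi_l=\frac{y_l^{-\epsilon}}{y_1^{-\epsilon}+y_2^{-\epsilon}},$$
and let $\Phi=0$ on the axes. Then
$$-y_1^2\Phi_{11}=\beta\pi_1\big[(1-\beta)\pi_1+(1+\epsilon)\pi_2\big]\Phi,\qquad y_1y_2\Phi_{12}=\beta(\beta+\epsilon)\pi_1\pi_2\Phi,$$
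with a symmetric formula for $\Phi_{22}$. The Cauchy–Schwarz inequality gives $\Phi_{12}^2\le\rho^2\Phi_{11}\Phi_{22}$. For $\Lambda\ge2$ define
$$f(x)=\tfrac12\|x\|^2+\min_{y\ge0}\Big[\tfrac{\Lambda-1}2\|x-y\|^2-\Phi(y)\Big].$$
The minimizer is interior because $\beta<1$, and
$$H=I+\big[(-\nabla^2\Phi)^{-1}+(\Lambda-1)^{-1}I\big]^{-1}.$$
The Jacobi factor of a positive definite $2\times2$ matrix is unchanged by inversion, and it is not increased by adding a positive diagonal matrix. So (1) and (2) hold.

Since $\Phi(y)\le\min\{y_1,y_2\}^\beta$, we have $f\ge-C\Lambda^{-r}$ on both axes. Also $f(0)\le0$. Taking $y=x$ on the diagonal shows that $\min f$ is below a negative constant independent of $\Lambda$. At $x=0$, therefore, $\Delta/\gamma\ge c\Lambda^r$ for some $c>0$ and all large $\Lambda$.

**Example 2.** The Hessians in §5 have no useful sparsity. When there is sparsity, overlap can remove the power of $\Lambda$. The argument is the standard one for the decay of inverses [6].

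Assume (1), and assume (2) for the point Jacobi splitting. Suppose that the off-diagonal entries of $H(x)$ lie on the edges of a fixed graph. Let $Task_l$ minimize $f$ over all variables within distance $j-1$ of block $l$, obtaining a point $y$. The next iterate $x^+$ takes its $l$th block from $y$.

Put $e=y-x^*$, and let $\bar H=\bar M-\bar N$ be the average Hessian on the segment from $x^*$ to $y$. It satisfies (1) and (2), since these conditions are linear in $H$. The vector $\bar He=g(y)$ vanishes on the enlarged block, so $e$ agrees with $(\bar M^{-1}\bar N)^je$ on block $l$. That vector has norm at most $\sqrt\Lambda\,\rho^j\|e\|$. Since $f(y)\le f(x)$, we also have $\|e\|\le\sqrt\Lambda\,\|x-x^*\|$. Summing over the blocks gives
$$\|x^+-x^*\|\le\sqrt p\,\Lambda\rho^j\,\|x-x^*\|.$$
Thus any $j\ge\log(2\sqrt p\,\Lambda)/\log(1/\rho)$ halves the distance to $x^*$ in each sweep.

## 7. Conclusions

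We have studied strongly convex problems satisfying (1) whose Hessians have a uniformly convergent block Jacobi splitting.

1. With exact block minimization and a fixed number of tasks, the convergence factor $\rho$ of the linear iteration bounds the exponent of the nonlinear one: $\Lambda^{\rho+o(1)}$ sweeps halve the error from any starting point.
2. With $p$ tasks and an exact line search, $O((p\Lambda)^{10\sqrt\rho})$ sweeps suffice.
3. In the query model of §5, with $n\ge\Lambda^4$, a positive power of $\Lambda$ is unavoidable for every $\rho>0$. An effective multisplitting for every Newton equation is therefore not enough to guarantee a polylogarithmic number of rounds.
4. As $\rho\to1$, the worst-case exponent tends to that of the accelerated gradient method, which makes no use of the splitting.

Several questions remain. The exponents in (3) differ by a factor of up to eight. For many tasks, we do not know whether $\sqrt\rho$ can be replaced by $\rho$. Our upper bounds in §§3–4 use convexity, and they do not cover nonlinear equations with nonsymmetric derivative matrices.
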